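# On the Holes Left by Arrangements of Complementary Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $2^n$ complementary cones of an $n\times n$ matrix may leave connected regions of $\mathbb R^n$ uncovered. Ghorbal and Kozaily call these regions *holes* and show that, for $n=3$, their presence can be detected at the generators of the cones. We ask where holes can lie in higher dimensions, which shapes they can take, and how many there can be. For every $n\ge5$, the uncovered set can be a single hole that stays away from all complementary faces of codimension two. The uncovered set can have the homotopy type of any finite simplicial complex. The largest number of holes is $2^{n^2-n\log_2n+O(n)}$. All three phenomena occur for feasible, non-degenerate matrices. We also show that, for $n\ge4$, self surrounded generators do not exclude holes, whereas self surrounded faces of codimension two force a partition of the space.

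**AMS/MSC.** 90C33, 52C35, 52C45.

## Introduction

The *linear complementarity problem* LCP$(q,M)$ consists in finding $w,z\in\mathbb R^n_+$ with $w-Mz=q$ and $w.z=0$. It has a solution exactly when $q$ lies in a *complementary cone*, that is, a cone generated by one vector from each pair $\{e_i,-M_i\}$, where $M_i$ is the $i$th column of $M$. The matrix is a *Q-matrix* if these cones cover $\mathbb R^n$. They partition $\mathbb R^n$ exactly when $M$ is a *P-matrix*, meaning that its principal minors are positive [Samelson et al., 1958].

Most geometric work on the subject is concerned with deciding whether the uncovered set is empty. Kelly and Watson [1979] used spherical geometry for this purpose, and Naiman and Stone [1998] used the homology of a nerve. Ghorbal and Kozaily [2022] studied the components of the uncovered set, the *holes*, in their own right. For $n=3$, their Theorem 1 identifies certain holes as open simplicial cones attached to generators. Their Corollary 1 states that the space is covered as soon as each generator is *surrounded*, i.e. has a covered neighborhood. That criterion fails for $n=4$ by an example of Morris [1988].

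Morris's example leaves room for holes to be tame. They might always touch faces of small dimension, have simple topology, or be no more numerous than the cones. We therefore ask: *what can the holes look like in higher dimensions?* We show that none of these three properties holds. We know of no earlier work on the possible homotopy types of holes or on their largest number.

Section 1 develops a tool for computing the uncovered set exactly. Section 2 deals with the location of holes, Section 3 with their shape, and Section 4 with their number.

**Contributions.** Theorem 1 gives, for each $n\ge5$, an open set of matrices that are not Q-matrices although all faces with at most $n-2$ generators are surrounded away from the origin. The bound $n-2$ is best possible. Theorems 2 and 3 treat the stronger notion of self surrounding, and the latter is a new characterization of P-matrices. Theorem 4 realizes every finite homotopy type, again on an open set of matrices. Theorem 5 determines the largest number of holes up to a factor $2^{O(n)}$.

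## 1. Enclosures

We follow the terminology of [Ghorbal and Kozaily, 2022]. An *arrangement* is a list of $n$ *dyads* $\{a_i,a'_i\}$ of vectors in $\mathbb R^n$, called *generators*. We write $\langle g_1,\dots,g_k\rangle$ for the cone generated by $g_1,\dots,g_k$. A *c-face* is generated by at most one vector from each dyad, and a *c-cone* by exactly one. The union of the c-cones is $\Sigma$, and the union of the c-faces with at most $k$ generators is $\Sigma_k$. A *hole* is a connected component of $\Sigma^c=\mathbb R^n\setminus\Sigma$.

A c-cone is *full* if its generators form a basis. The arrangement is *non-degenerate* if all c-cones are full, and *feasible* if its $2n$ generators positively span $\mathbb R^n$. Taking the generators of a full c-cone as a basis puts the dyads in the form $\{e_i,-M_i\}$. The matrices obtained from the different full c-cones are the *principal pivot transforms* of each other. Since non-degenerate arrangements are open and dense, a non-empty open set of arrangements yields a non-empty open set of non-degenerate matrices.

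As in [Kelly and Watson, 1979], we single out one dyad. Let $m=n-1\ge1$ and $[m]=\{1,\dots,m\}$, and write
$$a_n=-p,\qquad a'_n=-p',\qquad q=(q_1,\dots,q_m,t).$$
For $S\subseteq[m]$, let $g^S_i=a'_i$ if $i\in S$ and $g^S_i=a_i$ otherwise. We call $F_S=\langle g^S_1,\dots,g^S_m\rangle$ a *sheet*. Then
$$q\in\Sigma\iff q+\langle p\rangle\ \text{ or }\ q+\langle p'\rangle\ \text{ meets a sheet.}\tag{1}$$

In our constructions, $g^S_1,\dots,g^S_m,e_n$ is a basis for every $S$. We define linear forms $w^S_i$ and $h_S$ by
$$q=\sum_{i\le m} w^S_i(q)\,g^S_i-h_S(q)\,e_n .$$
They depend continuously on the generators, and $F_S=\{h_S=0,\ w^S_i\ge0\text{ for all } i\}$.

We always start from dyads of the form
$$a_i=e_i,\qquad a'_i=e_i-\sum_{l\le m}b(i,l)\,e_l+c_i\,e_n\qquad(i\le m),\tag{2}$$
with $b(i,i)=0$. For these,
$$w^S_l=q_l+\sum_{i\in S}b(i,l)\,w^S_i,\qquad h_S=\sum_{i\in S}c_i\,w^S_i-t.\tag{3}$$
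The basis condition is automatic if $b(i,l)=0$ whenever $l<i$. When $b=0$, the sheets encode subset sums, a device that goes back to the NP-completeness proof of Chung [1989].

**Definition 1 (Enclosure).** Divide the subsets of $[m]$ into *walls* (at least one), *screens*, and *remote* sets. Give each wall $S$ a sign $\sigma_S$, and each screen $S$ a set $\nu_S\subseteq[m]$. Put
$$K=\{q:\sigma_Sh_S(q)>0\text{ for all walls}\},\qquad K^*=\{q\ne0:\sigma_Sh_S(q)\ge0\text{ for all walls}\}.$$
These choices form an *enclosure* if the following conditions hold.

- **(C1)** The vectors $p$ and $p'$ belong to $K$.
- **(C2)** If $S$ is a wall, all the forms $w^S_i$ are positive on $K^*$.
- **(C3)** If $S$ is remote, no vector of $K^*$ satisfies $h_S=0$ and $w^S_i\ge0$ for all $i$.
- **(C4)** If $S$ is a screen, then $h_S(p)>0>h_S(p')$. Moreover, $w^S_i$ is positive at $p$ and $p'$ for $i\in\nu_S$, and positive on $K^*$ for $i\notin\nu_S$.

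For a screen $S$ and $i\in\nu_S$, set
$$\psi^S_i(q)=w^S_i(q)+\max\Big\{-\frac{w^S_i(p)}{h_S(p)}\,h_S(q),\ -\frac{w^S_i(p')}{h_S(p')}\,h_S(q)\Big\}.$$
This function is convex. By (C4), $\psi^S_i\ge w^S_i$, with equality where $h_S=0$.

**Proposition 1.** *An arrangement with an enclosure is feasible, and*
$$\Sigma^c=\{q\in K:\ \text{every screen $S$ has an index $i\in\nu_S$ with }\psi^S_i(q)<0\}.$$

*Proof.* Let $q\notin K$. By (C1), each $\sigma_Sh_S$ increases strictly along $q+\langle p\rangle$. At the first point of this half-line where all of them are nonnegative, one of them vanishes. That point is $0$ or lies in $K^*$, so it belongs to a sheet by (C2). Hence $q$ is covered.

Let $q\in K$. Both half-lines in (1) stay in $K$, so they avoid $F_S$ when $S$ is a wall or is remote. If $S$ is a screen, their union contains exactly one point $x$ with $h_S(x)=0$, and $w^S_i(x)=\psi^S_i(q)$ for $i\in\nu_S$. The other forms $w_i^S$ are positive at $x$. So $x\notin F_S$ exactly when some $\psi^S_i(q)$ is negative, which proves the formula.

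By (C2), some linear form is positive on $K^*$. Choose $u\ne0$ in its kernel. Neither $u$ nor $-u$ is in $K^*$. Thus, for any $q$ and large $\lambda$, the vectors $q\pm\lambda u$ lie outside $K$ and are covered. Their midpoint $q$ is then a nonnegative combination of generators. ∎

Definition 1 makes sense for any system of forms $h_S,w^S_i$ and vectors $p,p'$, whether or not it comes from an arrangement. The conditions, and the signs of the $\psi^S_i$, are unaffected by linear changes of coordinates and by positive rescalings of the forms.

**Lemma 1.** *Conditions (C1)–(C4) persist under small perturbations of the forms and of $p,p'$.*

*Proof.* Each requirement is either a strict inequality at a given vector, or says that finitely many weak homogeneous linear inequalities have no common nonzero solution. The first kind persists by continuity, and the second by compactness of the unit sphere. ∎

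We shall apply the lemma to further requirements of these two kinds.

## 2. Surrounding

### 2.1 A Hole Away from the Faces of Codimension Two

By Carathéodory's theorem, the boundary of $\Sigma$ lies in $\Sigma_{n-1}$. A matrix is therefore a Q-matrix if all nonzero vectors of $\Sigma_{n-1}$ are surrounded. For $n=3$, the set $\Sigma_{n-2}$ already suffices [Ghorbal and Kozaily, 2022, Corollary 1]. From dimension five on, no such saving is possible.

**Theorem 1.** *For every $n\ge5$ there is a non-empty open set of feasible $n\times n$ matrices for which $\Sigma^c$ is a single convex hole whose closure meets $\Sigma_{n-2}$ only at the origin.*

*Proof.* In (2), take all $c_i=1$, take $b(1,2)=\frac12$, and let the other $b(i,l)$ vanish. Let $p=p'=(7,7,9,\dots,9,17)$. Then
$$h_S=\sum_{i\in S}q_i-t+\begin{cases}q_1/2&\text{if }\{1,2\}\subseteq S,\\0&\text{otherwise.}\end{cases}$$
Call a pair of indices *mixed* if it has one element in $\{1,2\}$ and one in $\{3,\dots,m\}$. The walls are all the pairs, with sign $-$ if mixed and $+$ otherwise. Every other set is remote. At $p$, the form $h_S$ equals $-1$ for mixed pairs and $\frac12$ or $1$ for the other pairs, so (C1) holds.

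Let $q\in K^*$, and put $x_i=q_i-t/2$ and $\mu=\max_{j\ge3}x_j$. Since $m\ge4$, the pairs in $\{3,\dots,m\}$ give $\mu\ge0$ and $|x_j|\le\mu$ for $j\ge3$. The remaining walls give
$$x_1\le-\mu,\qquad x_2\le-\mu,\qquad x_1+x_2\ge-q_1/2 .$$
Hence $|x_i|\le q_1/2\le t/4$ for all $i$. As $q\ne0$, we get $t>0$ and $q_i\ge t/4$. By (3),
$$w^S_i>0\text{ on }K^*\text{ for all $S$ and all $i$.}\tag{4}$$
This gives (C2).

Moreover, $h_S(q)$ increases strictly with $S$. A set with at most one element is properly contained in a mixed pair, so it has $h_S(q)<0$. A set with at least three elements properly contains a pair that is not mixed, so it has $h_S(q)>0$. This gives (C3).

By Lemma 1, the enclosure and (4) persist for all nearby arrangements. For each of them, Proposition 1 gives feasibility and $\Sigma^c=K$.

Suppose that a nonzero $q$ in the closure of $K$ lies in a c-face with at most $n-2$ generators. This face omits a dyad $i\le m$. So $w^S_i$ vanishes at $q+\lambda p$ or at $q+\lambda p'$, for some $S$ and some $\lambda\ge0$. Both vectors lie in $K^*$, contradicting (4). ∎

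**Example 1.** For $n=5$, passing to the basis $a_1,\dots,a_5$ and rescaling the columns gives
$$M=\begin{pmatrix}-20&7&7&7&0\\31&-10&7&7&0\\18&9&-8&9&0\\18&9&9&-8&0\\2&1&1&1&-1\end{pmatrix}.$$
Its only hole contains $-e_5$, and every nonzero vector of $\Sigma_3$ is surrounded.

### 2.2 Self Surrounding

A more demanding test requires a face to be surrounded by the c-cones that have it as a face.

**Definition 2.** A c-face with generators from $k$ dyads is *self surrounded* if, in the quotient of $\mathbb R^n$ by its span, the c-cones formed by the other $n-k$ dyads cover the space.

For $k=1$ this agrees with the notion of Ghorbal and Kozaily [2022, Proposition 8]. For a face of a full c-cone, it says that a principal submatrix of order $n-k$ of the corresponding principal pivot transform is a Q-matrix. The choices $k=1$ and $k=n-2$ coincide for $n=3$. They behave very differently for $n\ge4$.

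We use the parity theorem of Murty [1972]: in a non-degenerate arrangement, the number of c-cones containing $q$ has the same parity for all $q$ outside the subspaces spanned by $n-1$ generators. In particular, the space is covered if some vector is interior to one c-cone and belongs to no other.

**Theorem 2.** *For every $n\ge4$ there is a non-degenerate $n\times n$ matrix that is not a Q-matrix although all its $2n$ generators are self surrounded.*

*Proof.* Read indices modulo $m\ge3$. In (2), take $c_i=1$ and $b(i,i+1)=-\frac32$, and let the other $b(i,l)$ vanish. The basis condition holds, since the relevant determinant is $1$ for $S\ne[m]$ and $1-(-3/2)^m$ for $S=[m]$.

On the line of vectors $(\mathbf 1,t)$, where $\mathbf 1=(1,\dots,1)$, the $w^S_i$ are constant and $h_S=\tau_S-t$ with $\tau_S=\sum_{i\in S}w^S_i$. For $S=\emptyset$, all $w^S_i$ equal $1$ and $\tau_S=0$. For $S=[m]$, they all equal $\frac25$ and $\tau_S\ge\frac65$.

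Any other $S$ is a union of maximal cyclic runs. Along a run and the index that follows it, the $w^S_i$ take the values $1,-\frac12,\frac74,-\frac{13}8,\dots$, and elsewhere they equal $1$. So some $w^S_i$ is negative. It is the only negative one in exactly two cases:
$$S=\{i-1\},\ \text{where }\tau_S=1,\qquad\text{and}\qquad S=\{i-1,i\},\ \text{where }\tau_S=\tfrac12.\tag{5}$$

Let $p=(\mathbf 1,\tau_+)$ and $p'=(\mathbf 1,\tau_-)$, where $0<\tau_-<\frac12$ and $1<\tau_+<\frac65$ differ from all the $\tau_S$. The arrangement is then non-degenerate. For $q=(\mathbf 1,\frac34)$, the half-lines in (1) sweep out, up to scaling, the vectors $(\mathbf 1,t)$ with $\tau_-<t<\tau_+$. They meet no sheet, so $q$ is not covered.

Let $g\in\{a_i,a'_i\}$ with $i\le m$. Passing to the quotient by $g$ keeps the sets $S$ with $g^S_i=g$ and drops the constraint $w^S_i\ge0$. Exactly one of the sets in (5) is kept. So the image of $q$ lies in exactly one c-cone of the quotient, with positive coefficients. By parity, $g$ is self surrounded.

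Let $g=-p$. The image of $-e_n$ lies in the image of $F_S$ if and only if $\lambda p-e_n\in F_S$ for some real $\lambda$. A nonzero vector of a sheet has $q_1+\dots+q_m>0$, so $\lambda>0$. Thus all $w^S_i(p)$ are nonnegative and $\tau_S=\tau_+-1/\lambda<\tau_+$. This happens exactly for $S=\emptyset$, with positive coefficients, and parity applies again. The case $g=-p'$ is identical. ∎

**Example 2.** For $n=4$, take $\tau_-=\frac14$ and $\tau_+=\frac76$. In the basis $e_1,e_2,e_3,-4p'$, after rescaling the columns, we get
$$M=\begin{pmatrix}6&8&5&-22\\5&6&8&-22\\8&5&6&-22\\2&2&2&-7\end{pmatrix}.$$
Every principal submatrix of order $3$ of every principal pivot transform of $M$ is a Q-matrix. Yet LCP$(q,M)$ has no solution for $q=-(22,22,22,8)$.

For faces of codimension two we need the following planar fact. It is read off the first three cases of [Ghorbal and Kozaily, 2022, Theorem 5].

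**Lemma 2.** *Let $\left(\begin{smallmatrix}\alpha&\beta\\\gamma&\delta\end{smallmatrix}\right)$ be a Q-matrix with $\alpha\le0$. Then $\beta>0$, $\gamma\delta<0$, and $\delta(\alpha\delta-\beta\gamma)>0$. If $\alpha=0$, then $\gamma<0$.*

The next statement has the same form as the characterization of sufficient matrices by Cottle and Guu [1992].

**Theorem 3.** *For an $n\times n$ matrix $M$ with $n\ge4$, the following are equivalent.*

1. *Every c-face with generators from $n-2$ dyads is self surrounded.*
2. *Every $2\times2$ principal submatrix of every principal pivot transform of $M$ is a Q-matrix.*
3. *$M$ is a P-matrix.*

*Proof.* Clearly 1 implies 2. P-matrices are non-degenerate Q-matrices, and they are preserved by principal pivoting and by taking principal submatrices [Cottle et al., 2009]. So 3 implies 1.

Assume 2. Let $d_I$ be the principal minor of $M$ on $I$, with $d_\emptyset=1$. If $d_I\ne0$, the transform obtained by pivoting on $I$ has $j$th diagonal entry $d_{I\triangle\{j\}}/d_I$. By induction on $|I|$, it suffices to show that all transforms have positive diagonals. They all satisfy 2, so each step below applies to all of them, in any order of the indices.

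*No diagonal entry vanishes.* Suppose $M_{11}=0$. Lemma 2 gives $M_{12}>0$ and $a'_1=\sum_{j\ge2}\alpha_je_j$ with all $\alpha_j>0$. Hence $d_{\{1,2\}}\ne0$. Let $M'$ be the transform on $\{1,2\}$. Its second column expresses $-e_2$ in the basis $a'_1,a'_2,e_3,\dots,e_n$. So $M'_{22}=0$ and $M'_{32}=\alpha_3/\alpha_2>0$, contradicting Lemma 2.

*If one diagonal entry is negative, the others have a common sign.* Suppose $M_{11}<0$, and now let $M'$ be the transform on $\{1\}$. Then
$$M'_{11}=1/M_{11},\qquad M'_{kj}=M_{kj}-M_{k1}M_{1j}/M_{11}\quad(j,k\ge2).$$
By Lemma 2, $M_{jj}M'_{jj}<0$ for all $j\ge2$. Suppose $M_{jj}<0<M_{kk}$ with $j,k\ge2$. Then $M'_{kk}<0$, and the lemma gives $M'_{kj}>0$ and $M_{k1}<0<M_{1j}$. Hence $M_{kj}>0$. But the lemma applied to the indices $j,k$ gives $M_{kj}M_{kk}<0$, a contradiction.

*No diagonal entry is negative.* Otherwise one of the matrices $M,M'$ in the previous step, say $M$, has an entirely negative diagonal. By Lemma 2, its off-diagonal entries are positive and its principal minors of order two are negative. For $j\ge3$, the minor $d_{\{1,2,j\}}$ is the sum of $M_{jj}d_{\{1,2\}}$ and four positive terms, so it is positive. In the transform on $\{1,2\}$, the first diagonal entry is therefore positive while the third and fourth are negative. This contradicts the previous step. ∎

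The assumption $n\ge4$ is needed. Murty's $3\times3$ matrix, with $-1$ on the diagonal and $2$ elsewhere, satisfies 1 [Ghorbal and Kozaily, 2022, Example 2].

## 3. Shape

Screens allow us to remove prescribed pieces from the convex hole bounded by the walls.

**Theorem 4.** *Let $\Delta$ be a simplicial complex with $v\ge1$ vertices and $N$ minimal non-faces, and let $n=v+N+5$. There is a non-empty open set of feasible $n\times n$ matrices for which $\Sigma^c$ is homotopy equivalent to $\Delta$.*

*Proof.* Let $V$ be the vertex set, and let $\nu_j\subseteq V$, $j\in J$, be the minimal non-faces. Identify $[m]$ with the disjoint union of $J$, $V$ and four further indices, ordered so that
$$f_0<J<V<f_1<f_2<f_3 .$$
Below, $j,j'$ range over $J$ and $k$ over $V$. Fix $\Lambda>10v$. In (2), take $c_k=0$ for $k\in V$ and $c_i=1$ otherwise. Take $b=b^0+\varepsilon b^1$ as in the table, with all unlisted values zero.

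| pair | $b^0$ | $b^1$ |
|---|---|---|
| $(j,j')$ with $j<j'$ | $1$ | $0$ |
| $(f_0,k)$, and $(j,k)$ with $k\in\nu_j$ | $-1/2$ | $0$ |
| $(f_0,f_1)$, $(f_2,f_3)$ | $0$ | $1$ |
| $(f_0,f_2)$, $(f_0,f_3)$, $(f_1,f_2)$, $(f_1,f_3)$ | $0$ | $-1$ |
| $(j,f_1)$, $(j,f_3)$ | $0$ | $2$ |
| $(j,f_2)$ | $0$ | $-2$ |
| $(k,f_1)$ | $1$ | $\Lambda$ |
| $(k,f_2)$ | $1$ | $-\Lambda$ |
| $(k,f_3)$ | $1/v$ | $-8/v$ |

*Step 1: the sheets through $o=(\mathbf 1,2)$ when $\varepsilon=0$.* Suppose $o\in F_S$. Write $w_i=w^S_i(o)\ge0$ and $W=S\cap V$. By (3), $w_i\ge1$ for $i\notin V$, and $\sum_{i\in S\setminus V}w_i=2$. So $S\setminus V$ has one or two elements.

If it has one element $i$, then $w_i=2$. This forces $i\in\{f_1,f_2,f_3\}$, so all $w_k=1$. Then $|W|=1$ if $i\in\{f_1,f_2\}$, and $W=V$ if $i=f_3$.

If it has two elements, both have $w_i=1$, so they are not both in $J$. If one of them is $f_1$, $f_2$ or $f_3$, then all $w_k\ge\frac12$, which forces $W=\emptyset$. Otherwise $S\setminus V=\{f_0,j\}$.

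Conversely, all these sheets contain $o$. We classify the subsets of $[m]$ as follows.

- The *pair walls* are the pairs in $\{f_0,f_1,f_2,f_3\}$, the pairs $\{j,f_r\}$ with $r=1,2,3$, and the pairs $\{k,f_r\}$ with $r=1,2$. Each receives the sign of its entry $b^1$.
- The last wall is $V\cup\{f_3\}$, with sign $+$.
- The screens are the sets $S=\{f_0,j\}\cup W$ with $W\subseteq V$, and $\nu_S=\nu_j$.
- All other sets are remote.

For walls and screens, every $w^S_i(o)$ is positive, except that $w^S_k(o)=0$ when $S$ is a screen and $k\in\nu_S$.

*Step 2: a limit system.* For $\varepsilon>0$, use the coordinates $(\xi,s)$ given by $t=2s$ and $q_i=s+\varepsilon\xi_i$. Let $L_\varepsilon$ be any of the forms $h_S,w^S_i$. Its coefficients are polynomials in $\varepsilon$, and
$$L_\varepsilon(q)=sL_\varepsilon(o)+\varepsilon L_\varepsilon(\xi,0).$$
If $L_0(o)\ne0$, this form tends to $L_0(o)s$ as $\varepsilon\to0$. Otherwise we divide it by $\varepsilon$, and it again converges. Let $\bar\xi$ be the mean of the $\xi_k$ over $V$. The limits of the second kind that we need are
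$$\begin{aligned}
h_{\{i,l\}}&=\xi_i+\xi_l+b^1(i,l)\,s&&\text{for a pair wall with } i<l,\\
h_{V\cup\{f_3\}}&=\xi_{f_3}+\bar\xi-8s,\\
h_S&=\xi_{f_0}+\xi_j&&\text{for a screen }S\ni j,\\
w^S_k&=\xi_k-\tfrac12(\xi_{f_0}+\xi_j)&&\text{for a screen $S\ni j$ and }k\in\nu_j .
\end{aligned}$$
For $y\in\mathbb R^V$ and $|\theta|\le1$, let $P(y,\theta)$ be the vector with $s=1$, all $\xi_{f_r}=0$, all $\xi_j=\theta$, and $\xi_k=y_k$. In the limit system it belongs to $K$ whenever $\bar y>8$ and all $|y_k|<\Lambda$. Put
$$p=P(9\cdot\mathbf 1,1),\qquad p'=P(9\cdot\mathbf 1,-1).$$
Then (C1) holds, as do the inequalities at $p$ and $p'$ in (C4).

*Step 3: the limit system is an enclosure.* On $K^*$,
$$2\xi_{f_0}=(\xi_{f_0}+\xi_{f_2})+(\xi_{f_0}+\xi_{f_3})-(\xi_{f_2}+\xi_{f_3})\le3s,$$
and the same bound holds for each $2\xi_{f_r}$ by symmetry. The walls $\{f_0,f_1\}$ and $\{f_2,f_3\}$ then give $2\xi_{f_r}\ge-5s$. So $s\ge0$, and with the other walls we obtain
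$$|\xi_{f_r}|\le3s,\qquad|\xi_j|\le5s,\qquad|\xi_k|\le(\Lambda+3)s,\qquad\bar\xi\ge5s.\tag{6}$$
In particular $s>0$ on $K^*$.

By Step 1, the forms required to be positive on $K^*$ in (C2) and (C4) are positive multiples of $s$. For a remote $S$, either $h_S$ is a nonzero multiple of $s$ or some $w^S_i$ is a negative multiple of $s$. Thus (C2)–(C4) hold.

The limit system has two further properties.

- **(N1)** If each $k\in V$ is assigned a screen $S_k$ with $k\in\nu_{S_k}$, then no vector of $K^*$ satisfies $w^{S_k}_k\le0$ for all $k$.
- **(N2)** For each $k_0\in V$, some vector of $K$ satisfies $\psi^S_k<0$ for all screens $S$ and all $k\in\nu_S\setminus\{k_0\}$.

For (N1), such a vector would have $\xi_k\le4s$ for all $k$ by (6), contradicting $\bar\xi\ge5s$. For (N2), note that
$$\psi^S_k(P(y,0))=y_k,\tag{7}$$
and take $y_{k_0}=10v$ and $y_k=-1$ for $k\ne k_0$.

By Lemma 1, the enclosure, (N1) and (N2) hold for all small $\varepsilon>0$. Fix such an $\varepsilon$. They then hold for all nearby arrangements as well.

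*Step 4: the homotopy type.* Consider any of these arrangements. Let $\phi$ range over the maps that assign to each screen $S$ an element $\phi(S)\in\nu_S$. By Proposition 1, the arrangement is feasible and $\Sigma^c$ is the union of the open convex sets
$$U_\phi=\{q\in K:\psi^S_{\phi(S)}(q)<0\text{ for all screens }S\}.$$
Let $D_\phi$ be the closed simplex, possibly empty, on the vertices outside the image of $\phi$. It contains no minimal non-face, so it belongs to $\Delta$. Every face $D$ of $\Delta$ lies in some $D_\phi$, as one sees by choosing $\phi(S)\in\nu_S\setminus D$.

Take a non-empty family of maps $\phi$. The simplices $D_\phi$ have a common point exactly when the images of these maps do not exhaust $V$. By (N1), (N2) and $\psi^S_k\ge w^S_k$, the same criterion holds for the sets $U_\phi$. The two covers thus have the same nerve, and all their non-empty intersections are convex. By the nerve theorem [Björner, 1995, Section 10], both $\Sigma^c$ and $\Delta$ are homotopy equivalent to this nerve. ∎

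Every finitely presented group is the fundamental group of a finite connected complex, so we obtain the following.

**Corollary 1.** *Every finitely presented group is the fundamental group of the unique hole of some feasible, non-degenerate matrix.*

## 4. Counting

Let $H(n)$ be the largest number of holes of an arrangement in $\mathbb R^n$. To bound it from below, we pass subset sums through a narrow gap between two holes in a fixed dimension.

**Lemma 3.** *Let $R$ be a finite set of nonzero reals. There are a non-degenerate arrangement in $\mathbb R^8$ with exactly two holes $U_+,U_-$, both convex, and vectors $u,d$ such that $u+rd\in U_{\operatorname{sign}r}$ for all $r\in R$.*

*Proof.* Apply the proof of Theorem 4 to two isolated vertices, so that $V=\{1,2\}$, $N=1$ and $n=8$. By (N1), $U_\phi$ is empty unless $\phi$ is constant, and the two constant maps give disjoint sets. Let $U_+$ correspond to $\phi\equiv2$ and $U_-$ to $\phi\equiv1$.

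Choose $\rho$ and $\Lambda>20$ such that $9<\rho|r|<\Lambda-9$ for all $r\in R$. Define $u$ and $d$ by
$$u+rd=P\big((9+\rho r,\,9-\rho r),0\big).$$
By (7), the required memberships hold in the limit system. They amount to finitely many strict inequalities. So they persist for small $\varepsilon$, and under a further perturbation making the arrangement non-degenerate. ∎

**Lemma 4.** *For each non-degenerate arrangement in $\mathbb R^n$ there is a feasible, non-degenerate arrangement in $\mathbb R^{n+1}$ whose uncovered set is homeomorphic to $\Sigma^c\times\mathbb R$.*

*Proof.* Let $g$ be interior to a c-cone. Embed the dyads in $\mathbb R^n\times\{0\}$ and add the dyad $\{(0,1),(-g,-1)\}$. All c-cones remain full. The vector $(q,r)$ is covered exactly when $q+\max(-r,0)\,g\in\Sigma$, which gives the homeomorphism.

The positive span of the generators contains $(-g,0)$ and a neighborhood of $(g,0)$ in $\mathbb R^n\times\{0\}$. It therefore contains this hyperplane. It also contains a vector on each side of it, so it is $\mathbb R^{n+1}$. ∎

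Write $x(S)=\sum_{i\in S}x_i$. A *threshold function* of $\ell$ variables is a map $f(S)=\operatorname{sign}(x(S)-\theta)$ on the subsets of $[\ell]$, where $x\in\mathbb R^\ell$ and $x(S)\ne\theta$ for all $S$. Their number $T(\ell)$ satisfies
$$\log_2T(\ell)=\ell^2-\ell\log_2\ell+O(\ell).\tag{8}$$
This refinement of a theorem of Zuev is due to Kahn, Komlós and Szemerédi [1995, Section 4]; see also [Baldi and Vershynin, 2019, Section 1.4].

**Theorem 5.** *One has*
$$\log_2H(n)=n^2-n\log_2n+O(n).$$
*The same estimate holds for the maximum over feasible, non-degenerate matrices.*

*Proof. Upper bound.* The complement of a union of $r$ compact convex sets in $\mathbb R^m$ has at most $\binom rm+1$ components. This is a version of a bound of Kovalev, proved in [Aronov et al., 2017, Corollary 8].

Each hole is an open cone, so we can pick in it a point with $t=\pm1$. In each of these two hyperplanes, take a cube containing the picked points in its interior. The $2m$ facets of the cube and the traces of the $2^n$ c-cones on the cube separate these points from each other and from the exterior. Hence
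$$H(n)\le2\binom{2^n+2n-2}{n-1}\le\frac{2^{n^2}}{(n-1)!},$$
which is the required upper bound.

*Lower bound.* Let $\ell=n-9\ge1$. Let $\mathcal F$ be the set of threshold functions of $\ell$ variables that depend on every variable and have a representation with $x>0$. We first show that
$$|\mathcal F|\ge4^{-\ell}\,T(\ell).\tag{9}$$
Let $T^*(i)$ count the threshold functions of $i$ variables that depend on all of them, so that $T(\ell)=\sum_i\binom\ell iT^*(i)$. The sequence $T^*$ is nondecreasing: $T^*(0)=T^*(1)=2$, and for $i\ge1$ conjunction with a new variable is an injection. Thus $T^*(\ell)\ge2^{-\ell}T(\ell)$. A function counted by $T^*(\ell)$ has no zero weight, so it arises from a member of $\mathcal F$ by negating some variables. This proves (9).

Fix a representation $(x^f,\theta^f)$ with $x^f>0$ for each $f\in\mathcal F$. Apply Lemma 3 to the set $R$ of all the numbers $x^f(S)-\theta^f$. Place the resulting eight dyads in the second factor of $\mathbb R^\ell\times\mathbb R^8$, and add the dyads
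$$\{(e_i,0),\ (e_i,-d)\},\qquad i=1,\dots,\ell .$$
The matrix of each c-cone is block triangular with invertible diagonal blocks, so this arrangement is non-degenerate. A vector $(x,y)$ with $x\ge0$ is uncovered exactly when
$$y+x(S)\,d\in U_+\cup U_-\quad\text{for all }S\subseteq[\ell].\tag{10}$$

For $f\in\mathcal F$, put
$$O_f=\{(x,y):x>0,\ \ y+x(S)\,d\in U_{f(S)}\text{ for all }S\}.$$
These sets are open, convex, uncovered and pairwise disjoint. They are non-empty, since $(x^f,u-\theta^fd)\in O_f$.

Let $(x,y)$ be an uncovered point in the closure of $O_f$. Then $x\ge0$, and each $y+x(S)d$ lies in the closure of $U_{f(S)}$. By (10), it lies in $U_{f(S)}$ itself. If some $x_i$ were zero, $f$ would not depend on its $i$th variable. So $x>0$ and $(x,y)\in O_f$.

Thus $O_f$ is connected, open, and closed in the uncovered set, so it is a hole. Lemma 4 now gives a feasible, non-degenerate arrangement in $\mathbb R^n$ with at least $|\mathcal F|$ holes. The lower bound follows from (8) and (9). ∎

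## Conclusion

Feasibility and non-degeneracy do not make holes tame. Holes can avoid all faces of codimension two and can have any finite homotopy type. Up to a factor $2^{O(n)}$, they can be as numerous as for $2^n$ unrelated convex cones, although the complementary cones share only $2n$ generators.

Two questions remain. The first is to find the linear term of $\log_2H(n)$. The second concerns the range between Theorems 2 and 3: if $n\ge2r$ and all c-faces with $n-r$ generators are self surrounded, must the cones partition the space? Theorem 3 answers this for $r=2$.
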